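# The Gauss–Newton method with quadratic neural networks on the Shepp–Logan phantom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sigmoid networks with quadratic decision functions reach the Shepp–Logan phantom only as their weights tend to infinity. We show that the undamped Gauss–Newton method nevertheless converges locally, and we determine the exact rate. The weights grow by a factor that depends only on the activation function and on the smoothing order $s$ of the forward operator. For the logistic sigmoid and planar X-ray tomography, with full or smoothly limited angular range, this factor is $1.721\ldots$. The iteration is stable for all admissible activation functions if and only if $s\ge 1/2$. Stopped by the discrepancy principle, it locates the edges with order-optimal accuracy after logarithmically many steps.

**Keywords:** Inverse problems; quadratic neural networks; Gauss–Newton method; solutions at infinity.

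**MSC:** 65J22; 65J20; 44A12; 68T07

## 1. Introduction

Let $\Omega=[0,1]^n$ with $n\ge2$, and let $F$ be a bounded linear operator from $L^2(\Omega)$ to a real Hilbert space $\mathbf Y$. We want to recover $f$ from
$$Ff=\mathbf y,\tag{1.1}$$
using the following ansatz functions.

**Definition 1.1 (Shallow generalized networks).** An activation function $\sigma$ is *admissible* if $\sigma(-\infty)=0$ and $\sigma'$ is an even probability density in the Schwartz class. Let $\mathcal D$ be a finite-dimensional space of real-analytic *decision functions* on $\mathbb R^n$ that contains the constants. We set
$$\Psi[\vec p\,]=\sum_{j=1}^N\alpha_j\,\sigma(\nu_j),\qquad \vec p=(\alpha_j,\nu_j)_{j=1}^N\in(\mathbb R\times\mathcal D)^N .$$

The polynomials of degree at most two give the general quadratic networks of Frischauf, Scherzer and Shi [6]. The span of $1,x_1,\dots,x_n,\|x\|^2$ gives radial networks. The Gauss–Newton iteration is
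$$\vec p^{\,k+1}=\vec p^{\,k}-\big(F\Psi'[\vec p^{\,k}]\big)^\dagger\big(F\Psi[\vec p^{\,k}]-\mathbf y\big).\tag{1.2}$$

Two reasons for using quadratic networks are given in [6]. Ten neurons represent the Shepp–Logan phantom [14], and (1.2) converges locally under transparent conditions. However, the first statement requires the Heaviside activation $\Theta=1_{(0,\infty)}$, while the second requires a $C^2$ activation and data attained by a network. We therefore ask: *what does (1.2) do when $\sigma$ is smooth and $f$ is the phantom itself?*

The closest convergence results are those of [6, 13] and, for sampled deep tanh networks, of Grohs and Trödler [8]. They concern neighborhoods of a finite parameter vector at which the Jacobian has full rank (see also [3]). In our problem the relevant parameters are unbounded and the Jacobian degenerates.

Sets of networks are known not to be closed [12], and training can drive the weights to infinity [7]. Marion and Berthier [11] fit one-dimensional step functions by a gradient flow with prescribed neuron sharpness. Newton-type methods are used numerically for piecewise constant targets in [1, 4]. We know of no earlier convergence theorem for (1.2) in the present situation.

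**Outline of this paper.** Section 2 specifies the phantoms and operators. Section 3 introduces the growth factor and the stability multiplier. Section 4 contains the main results: the convergence and instability theorem (Theorem 4.4), the result for noisy data (Corollary 4.5), and an explicit version for tomography (Corollary 4.6). Appendix A proves the required estimates for functions concentrated near an edge.

## 2. Examples of phantoms and forward operators

**Definition 2.1 (Phantom).** A *phantom* is a function $f=\sum_{j=1}^Na_j\Theta(q_j)$, with $a_j\neq0$ and $q_j\in\mathcal D$, such that:

1. $q_j<0$ on $\partial\Omega$, the *edge* $\Gamma_j=\{x\in\Omega:q_j(x)=0\}$ is nonempty and connected, and $\nabla q_j\ne0$ on $\Gamma_j$;
2. the edges are pairwise distinct;
3. the only elements of $\mathcal D$ that vanish on $\Gamma_j$ are the multiples of $q_j$.

**Example 2.2.** A quadratic polynomial that vanishes on the unit sphere is a multiple of $1-\|x\|^2$. Hence any distinct ellipsoids in the interior of $\Omega$ define a phantom for quadratic networks. They may intersect or touch. This includes the Shepp–Logan phantom.

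Fix complements $\mathcal D=\mathbb Rq_j\oplus W_j$, with the norm $|d|=\max_{\Gamma_j}|d(x)|$ on $W_j$, and write
$$\nu_j=\lambda_jq_j+b_j,\qquad b_j\in W_j .$$
Then $\lambda_j$ is the sharpness of the neuron, and $b_j$ measures the displacement of its edge in units of its transition width. For tuples we use the maximum norm. The role of a ball around the solution is played by the *tube*
$$\mathcal T(K,\beta,\Lambda)=\{\vec p:\ \Lambda\le\lambda_i\le K\lambda_j\text{ for all }i,j,\ \ |b|\le\beta,\ \ |\alpha-a|\le\beta\}.$$

We write $\|\cdot\|_r$ for the norm of $H^r(\mathbb R^n)$ and $\delta_0$ for the Dirac measure.

**Assumption 2.3 (Smoothing order $s\geq0$).**

- **(a)** $\|Fu\|\le C\|u\|_{-s}$ for $u$ supported in any fixed compact subset of the interior of $\Omega$. We extend $F$ to such $u\in H^{-s}$.
- **(b)** $F$ is injective on the span of the functions $\Theta(q_j)$, together with the distributions $d\,\delta_0(q_j)$, $d\in W_j$, if $s>1/2$, and also the $\delta_0'(q_j)$ if $s>3/2$.
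- **(c)** If $s\le3/2$, then $P=F^*F$ is a classical pseudodifferential operator of order $-2s$ in the interior of $\Omega$. With $P_0$ its principal symbol, the weight $w_j=P_0(x,\nabla q_j)/\|\nabla q_j\|$ does not vanish identically on $\Gamma_j$, for any $j$.

Since $P$ is real and nonnegative, $P_0$ is nonnegative and even in the frequency. Ellipticity is not required: it suffices that part of each edge is visible.

**Example 2.4.** The identity has order $0$. For $n=2$, let $F$ be the Radon transform into $L^2(S^1\times\mathbb R)$, multiplied by a smooth angular window $g\not\equiv0$. By the Fourier slice theorem, $P$ has symbol
$$2\pi\|\xi\|^{-1}\big(g(\xi/\|\xi\|)^2+g(-\xi/\|\xi\|)^2\big).$$
This gives (a) and (c) with $s=1/2$, because a closed curve has normals in all directions. Condition (b) holds because compactly supported distributions have analytic Fourier transforms. For the same reason, convolution with a Gaussian satisfies the assumption with $s=2$.

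## 3. Motivation

### 3.1. Motivation 1: The sharp phantom

One might try to apply (1.2) with $\sigma=\Theta$. But the Radon transform of a centered disc of radius $\rho$ is $2(\rho^2-r^2)_+^{1/2}$, and its derivative in $\rho$ is not square integrable. The iteration is then undefined for $L^2$ data, and results requiring a $C^1$ forward map on a manifold of shapes, such as [2], do not apply. We therefore keep $\sigma$ smooth and let the iteration choose the sharpness.

### 3.2. Motivation 2: One straight edge

The following heuristic serves only to introduce the constants. In the coordinate $t=\nu(x)$, the residual at one straight edge is
$$\Theta(t-b)-\sigma(t)\approx(\Theta-\sigma)-b\,\delta_0 .$$
A Gauss–Newton step projects it, in $\dot H^{-s}(\mathbb R)$, onto $t\sigma'$ and $\sigma'$. If the coefficients are $c$ and $-\kappa b$, then $\lambda$ is multiplied by $1+c$ and $b$ by $1+c-\kappa$.

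**Definition 3.1 (Growth factor and multiplier).** Let $\phi(\omega)=\int\sigma'(t)e^{-i\omega t}dt$. For $s<3/2$ and $b\in\mathbb R$ put
$$D=\int_0^\infty\omega^{-2s}\phi'^2\,d\omega,\qquad c(b)=\frac1D\int_0^\infty\omega^{-2s-1}(\phi-\cos b\omega)\,\phi'\,d\omega,\qquad c=c(0).$$
For $s\ge3/2$ put $c=1/2$. Further, put
$$\kappa=\frac{\int_0^\infty\omega^{-2s}\phi\,d\omega}{\int_0^\infty\omega^{-2s}\phi^2\,d\omega}\quad(s<1/2),\qquad\kappa=1\quad(s\ge1/2).$$
The *growth factor* is $\gamma=1+c$ and the *multiplier* is $\mu=1+c-\kappa$.

**Lemma 3.2 (The threshold $s=1/2$).** For $s<3/2$ we have $0<c<(s+\frac12)^{-1}$. If $s\ge1/2$, then $0<\mu<1$ for every admissible $\sigma$. For each $s<1/2$ there is a strictly increasing admissible $\sigma$ with $\mu<-1$.

*Proof.* Integration by parts gives
$$cD=(s+\tfrac12)\int_0^\infty\omega^{-2s-2}(1-\phi)^2d\omega>0.$$
Hardy's inequality [9, Theorem 330] states that $\int_0^\infty\omega^{-2s-2}G^2<(s+\frac12)^{-2}\int_0^\infty\omega^{-2s}G'^2$ when $G(0)=0$, $G\not\equiv0$ and the right side is finite. Taking $G=1-\phi$ proves the first claim. The second follows because $\mu=c$ for $s\geq1/2$.

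For $s<1/2$ take $\phi=\frac{15}{16}e^{-\omega^2}+\frac1{16}e^{-\omega^2/M^2}$ with $M^{1-2s}=256$. Let $I=\int_0^\infty\omega^{-2s}e^{-\omega^2}d\omega$. The numerator of $\kappa$ is at least $16I$ and its denominator is at most $4I$. Since $c<2$, we get $\mu<-1$. ∎

**Lemma 3.3 (Logistic sigmoid).** For $\sigma(t)=(1+e^{-t})^{-1}$ we have $|\mu|<1$ for all $s\ge0$. Moreover,
$$\gamma=1+\frac{9(2\ln2-1)}{\pi^2-6}=1.898\ldots\quad(s=0),$$
$$\gamma=1+\frac{6(1-\ln2)}{11+6\gamma_E+72\,\zeta'(-1)}=1.721\ldots\quad(s=1/2),$$
where $\gamma_E$ is Euler's constant. For $s=1/2$ and $|b|\le\sqrt2$,
$$0<c-\frac{b^2}{2D}\le c(b)\le c.\tag{3.1}$$

*Proof.* Here $\phi=x/\sinh x$ with $x=\pi\omega$. The Mellin transforms of $\operatorname{csch}$ and $\operatorname{csch}^2$ are
$$M_1(z)=2(1-2^{-z})\Gamma(z)\zeta(z),\qquad M_2(z)=2^{2-z}\Gamma(z)\zeta(z-1).$$
Put $h=1-2s$. Integration by parts and $(\operatorname{csch}^2)''=4\operatorname{csch}^2+6\operatorname{csch}^4$ give
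$$\pi^{h-2}cD=(2-h)\big(\tfrac12M_2(h)-M_1(h-1)\big),$$
$$\pi^{h-2}D=\tfrac16(h-2)(h-3)M_2(h)+\tfrac13M_2(h+2).$$
These identities hold for large $h$, and hence for $h>-2$ by analytic continuation. At $h=1$ the right sides are $\ln2-\frac12$ and $(\pi^2-6)/18$. At $h=0$ they are $(1-\ln2)/3$ and $\frac{11}{18}+\frac{\gamma_E}3+4\zeta'(-1)$. This gives the values of $\gamma$.

For $s=1/2$ we have $cD=\pi^2(1-\ln2)/3>1$. Then (3.1) follows from $0\le1-\cos b\omega\le b^2\omega^2/2$, from $\phi'\le0$, and from $\int_0^\infty\phi'=-1$.

It remains to bound $\mu$ for $s<1/2$. The inequalities $\phi(2\omega)\le\phi(\omega)^2\le\phi(\omega)$ give $1\le\kappa\le2$, so it suffices to show $c<1$. We have
$$(c-1)D=\int_0^\infty\omega^{-2s}\,\frac{-\phi'}{\omega}\,J\,d\omega,\qquad J=1-\phi+\omega\phi' .$$
Here $J(0)=0$, $J(\infty)=1$ and $J'=\omega\phi''$. The expansion
$$\sinh^3x\;\frac{d^2\phi}{dx^2}=\sum_{k\ge1}\frac{2^{2k-1}(2k-3)}{(2k+1)!}x^{2k+1}$$
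shows that $\phi''$ changes sign once, from negative to positive. Hence so does $J$, say at $\omega_0$. The integral above is therefore at most $\omega_0^{-2s}$ times its value for $s=0$, which is negative. ∎

## 4. Convergence rates of the Gauss–Newton method for phantoms

Fix a phantom, an admissible $\sigma$, and an operator satisfying Assumption 2.3. We first study one step under the conditions
$$\Lambda\le\lambda_i\le K\lambda_j\ \text{ for all }i,j,\qquad|b|\le2,\tag{4.1}$$
with $\Lambda$ large. Implied constants may depend on $F,f,\sigma,K$, and $\eta>0$ denotes a sufficiently small exponent. Put $\epsilon=1/\min_j\lambda_j$, $L=\ln(1/\epsilon)$, and
$$e_m(r)=\begin{cases}\epsilon^{r+1/2},&r<m+\frac12,\\ \epsilon^{m+1}\sqrt L,&r=m+\frac12,\\ \epsilon^{m+1},&r>m+\frac12,\end{cases}\qquad e_m=e_m(s),\qquad\varrho_m=\frac{e_m(s+1/4)}{e_m}.$$
Thus $\varrho_m\le\epsilon^\eta$ if $s<m+\frac12$, and $\varrho_m=L^{-1/2}$ if $s=m+\frac12$.

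**Definition 4.1 (Layers).** A *profile* is a function $U(x,t)$ whose restrictions to $\pm t>0$ extend smoothly to $t=0$, with all derivatives rapidly decreasing in $t$, uniformly in $x\in\Omega$. It has *class $m$* if $\int t^lU(x,t)\,dt=0$ for all $x$ and all integers $0\le l<m$. The function $U(x,\lambda_jq_j(x))$ is the corresponding *layer* at $\Gamma_j$.

We tacitly multiply layers and neurons by a fixed smooth cutoff, supported in the interior of $\Omega$ and equal to one near all sets $\{q_j\ge0\}\cap\Omega$. This changes their images under $F$ by less than any power of $\epsilon$, which is absorbed in every estimate below.

Define
$$A_j=\sigma(\nu_j),\qquad B_j[d]=d\,\sigma'(\nu_j),\qquad S_j=\nu_j\sigma'(\nu_j),\qquad R_j=\Theta(q_j)-A_j .$$
The layers $B_j[d]$ and $R_j$ have class $0$. The layers $S_j$ and $R_j+B_j[b_j]$ have class $1$, the latter because $\int(\Theta(t)-\sigma(t+b))\,dt=-b$.

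We allow data with $\|\mathbf y^\delta-Ff\|\le\delta$ and mark the next iterate by $+$. Write $\alpha_j(\nu_j^+-\nu_j)=\tau_j\nu_j+d_j$ with $d_j\in W_j$. If all $\alpha_j\neq0$, the step (1.2) amounts to minimizing $\|FTz-\mathbf y^\delta\|$, where
$$z=(\alpha^+,d,\tau),\qquad Tz=\sum_j\big(\alpha_j^+A_j+B_j[d_j]+\tau_jS_j\big),$$
and then setting
$$\lambda_j^+=\Big(1+\frac{\tau_j}{\alpha_j}\Big)\lambda_j,\qquad b_j^+=\Big(1+\frac{\tau_j}{\alpha_j}\Big)b_j+\frac{d_j}{\alpha_j}.\tag{4.2}$$

The first lemma proves that the derivatives of the network are linearly independent, and quantifies their degeneration.

**Lemma 4.2.** Under (4.1),
$$\|FTz\|\asymp\|z\|_*:=|\alpha^+|+e_0|d|+e_1|\tau| .$$

*Proof.* The upper bound follows from Lemma A.1. Suppose that $\epsilon\to0$, $\|z\|_*=1$ and $FTz\to0$ along a sequence. Call the terms $B_j[d_j]$ *fine* if $s\le1/2$, and the terms $\tau_jS_j$ fine if $s\le3/2$. Call all other terms *coarse*, and split $Tz=u+v$ into its coarse and fine parts.

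By Lemma A.1, $v$ is bounded in $H^{-s}$ and tends to zero in $H^{-s-1/4}$. Hence $Fv\to0$ weakly. Taylor expansion in the coordinate $q_j$ gives the distributional limits
$$A_j\to\Theta(q_j),\qquad\lambda_jB_j[d]\to d\,\delta_0(q_j),\qquad\lambda_j^2S_j\to-m_2\,\delta_0'(q_j),$$
where $m_2=\int t^2\sigma'$. For coarse terms these sequences are bounded in some $H^{-r}$ with $r<s$, so they converge in $H^{-s}$ by Rellich's theorem.

The limits are linearly independent as $d$ runs through a basis of $W_j$. To see this, compare orders of singularity at the points of $\Gamma_j$ lying on no other edge; such points are dense in $\Gamma_j$ by analyticity. Passing to a subsequence and using Assumption 2.3(b), we find that the coarse part of $\|z\|_*$ tends to zero. Therefore $Fv\to0$ strongly.

If $s>3/2$, there are no fine terms and this is already a contradiction. Otherwise Lemmas A.2 and A.3, with the inner product $\langle\cdot,\cdot\rangle_j$ defined there, give
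$$\|Fv\|^2=\sum_j\Big(\langle\sigma',\sigma'\rangle_j\int_{\Gamma_j}w_jd_j^2+\langle t\sigma',t\sigma'\rangle_j\,\tau_j^2\int_{\Gamma_j}w_j\Big)+o(1),$$
where only fine terms are kept. The mixed terms vanish by translation invariance and parity. The two inner products are $\asymp e_0^2$ and $\asymp e_1^2$. By analyticity, $\int w_jd^2$ is positive definite on $W_j$. So the fine part of $\|z\|_*$ also tends to zero, a contradiction. ∎

For $s<3/2$, let $\bar c_j$ be the mean of $c(b_j(x))$ over $\Gamma_j$ with weight $w_j$.

**Lemma 4.3 (One step).** Under (4.1), the minimizer satisfies, for every $j$,
$$|\alpha_j^+-a_j|+e_0|d_j+\kappa a_jb_j|+e_1|\tau_j-c_ja_j|\lesssim e_1(r+\vartheta)+\delta.\tag{4.3}$$
The quantities $c_j,r,\vartheta$ are given in the following table, where $c'$ depends only on $\sigma$.

| order | $c_j$ | $r$ | $\vartheta$ |
|---|---|---|---|
| $s<1/2$ | $\bar c_j$ | $\lvert b\rvert^3$ | $\epsilon^\eta$ |
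| $1/2\le s<3/2$ | $\bar c_j$ | $\lvert b\rvert e_1/e_0$ | $\epsilon^\eta$ |
| $s=3/2$ | $\frac12+c'/L$ | $\lvert b\rvert$ | $L^{-1-\eta}$ |
| $s>3/2$ | $\frac12$ | $\lvert b\rvert$ | $\epsilon^\eta$ |

*Proof.* For $\tilde z=(a_j,-\kappa a_jb_j,c_ja_j)_j$ we have
$$f-T\tilde z=\sum_ja_jE_j,\qquad E_j=R_j+\kappa B_j[b_j]-c_jS_j .$$
By the normal equations and Lemma 4.2, it suffices to prove
$$|\langle FE_j,FTz\rangle|\lesssim e_1(r+\vartheta)\|z\|_*\quad\text{for all }z.\tag{4.4}$$
Let $s\le3/2$, and let $u$ be a layer of class $m$ at $\Gamma_j$ with profile $U$. Since $A_i=\Theta(q_i)-R_i$ is bounded in $H^{1/4}$, we have $|\langle Pu,A_i\rangle|\lesssim\varrho_me_m$. Together with Lemmas A.2 and A.3, this yields
$$\langle Fu,FTz\rangle=\int_{\Gamma_j}w_j\big\langle U(x,\cdot-b_j(x)),\,d_j(x)\sigma'+\tau_j\,t\sigma'\big\rangle_j\,dS+O(\varrho_m^\eta e_m\|z\|_*).\tag{4.5}$$

**The case $s<3/2$.** If $s<1/2$, then $E_j$ has class $0$ and $e_0=e_1$. Otherwise $E_j$ has class $1$. In both cases the remainder in (4.5) is $O(\epsilon^\eta e_1\|z\|_*)$. With $b=b_j(x)$, the shifted profile of $E_j$ has Fourier transform
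$$\Big(\kappa b\phi-\frac{\sin b\omega}{\omega}\Big)+i\Big(\frac{\phi-\cos b\omega}{\omega}-\bar c_j\phi'\Big).$$
The transforms of $\sigma'$ and $t\sigma'$ are $\phi$ and $i\phi'$. We also use the bound
$$\big|(\lambda_j^{-2}+\omega^2)^{-s}-|\omega|^{-2s}\big|\lesssim\epsilon^\eta|\omega|^{-2s-\eta}.\tag{4.6}$$

In the term containing $\tau_j$, only the imaginary part contributes, and its product with $\phi'$ is $O(\omega^2)$ at zero. By (4.6), replacing the weight by $|\omega|^{-2s}$ costs $O(\epsilon^\eta e_1^2|\tau_j|)$. What remains is a multiple of $\int w_j(c(b_j)-\bar c_j)\,dS=0$.

In the term containing $d_j$, only the real part contributes. If $s<1/2$, we replace the weight again. The part linear in $b$ then cancels by the definition of $\kappa$, leaving $O(e_1^2(|b|^3+\epsilon^\eta)|d_j|)$. If $s\ge1/2$, then $\kappa=1$ and the real part is $O(|b|\omega^2)$, so the term is $O(e_1^2|b||d_j|)$. This proves (4.4).

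**The case $s\ge3/2$.** Here $E_j$ has class $1$ for every $b_j$. By Lemma A.1, setting $b=0$ changes $FE_j$ by $O(|b|e_1)$ and $FTz$ by $O(|b|\|z\|_*)$. We may therefore assume $b=0$. The function
$$g=\Theta-\sigma-\tfrac12t\sigma'$$
is odd and has class $2$, because $\int t(\Theta-\sigma)\,dt=m_2/2$. For $s>3/2$ it is the profile of $E_j$, and (4.4) follows from $\|FE_j\|\lesssim e_2\lesssim\epsilon^\eta e_1$.

For $s=3/2$ the profile is $g-(c'/L)\,t\sigma'$. Apply (4.5) to the two summands separately. The remainders are $O(e_1L^{-1-\eta}\|z\|_*)$, and the term containing $d_j$ vanishes by parity. Since $\hat g=O(|\omega|^3)$ and $\phi'=-m_2\omega+O(|\omega|^3)$ at zero,
$$\pi\lambda_j^4\langle g,t\sigma'\rangle_j=I+O(\epsilon),\qquad\pi\lambda_j^4\langle t\sigma',t\sigma'\rangle_j=m_2^2L+O(1),$$
where $I$ depends only on $\sigma$. With $c'=I/m_2^2$, the term containing $\tau_j$ is $O(e_1^2L^{-2}|\tau_j|)$. ∎

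**Theorem 4.4 (Convergence and instability).** Let the data be exact and let $K\ge1$.

1. If $|\mu|<1$, there are $\beta,\Lambda>0$ such that, for every starting point in $\mathcal T(K,\beta,\Lambda)$,
$$\alpha^k\to a,\qquad b^k\to0,\qquad\frac{\lambda_j^{k+1}}{\lambda_j^k}\to\gamma,\qquad\frac{\|\Psi[\vec p^{\,k+1}]-f\|_{L^2}}{\|\Psi[\vec p^{\,k}]-f\|_{L^2}}\to\gamma^{-1/2}.\tag{4.7}$$
2. If $|\mu|>1$, there is $\beta_1>0$ with the following property. For every $\beta\in(0,\beta_1)$ and all sufficiently large $\Lambda$, each starting point in $\mathcal T(K,\beta,\Lambda)$ with $|b^0|=\beta$ has an iterate with $|b^k|>\beta_1$.

In particular, the first case applies to every admissible $\sigma$ when $s\geq1/2$, and to the logistic sigmoid for every $s$.

*Proof.* We keep the noise term for later use and put $\Delta=\delta/e_1$. Let $\gamma_\epsilon=\gamma+c'/L$ if $s=3/2$, and $\gamma_\epsilon=\gamma$ otherwise. On $\mathcal T(2K,\beta_1,\Lambda)$, with $\beta_1$ small and $\Delta\leq\beta_1$, formulas (4.2) and (4.3) give
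$$\begin{aligned}
|\alpha^+-a|&\lesssim e_1(|b|+\vartheta+\Delta),\\
|\lambda_j^+/\lambda_j-\gamma_\epsilon|&\lesssim|\alpha-a|+|b|+\vartheta+\Delta,\\
|b^+-\mu b|&\lesssim\big(|\alpha-a|+|b|+L^{-1/2}+\Delta\big)|b|+\frac{e_1}{e_0}(\vartheta+\Delta).
\end{aligned}\tag{4.8}$$
Here we used $\bar c_j=c+O(|b|^2)$, and $e_1/e_0\lesssim L^{-1/2}$ for $s\ge1/2$.

Fix $\gamma_1\in(1,\gamma)$. For small $\beta_1$ and large $\Lambda$ we have $\lambda_j^+\ge\gamma_1\lambda_j$. While the iterates stay in this tube, $\epsilon$ and $e_1$ thus decrease geometrically. The sums of $\vartheta$ and of $e_1$ along the iteration are then $o(1)$ as $\Lambda\to\infty$, uniformly in the number of steps.

**Invariance for $|\mu|<1$.** Fix $\mu_1\in(|\mu|,1)$. After shrinking the tube,
$$|b^+|\le\mu_1|b|+C\frac{e_1}{e_0}(\vartheta+\Delta).\tag{4.9}$$
Let $\vec p^{\,0}\in\mathcal T(K,\beta,\Lambda)$. Suppose that the iterates up to index $k$ lie in $\mathcal T(2K,\beta_1,\Lambda)$ and satisfy $\Delta\le\beta$. The values of $\Delta$ sum to $O(\beta)$, since $e_1$ decreases geometrically. Summing (4.9) and the first line of (4.8) gives
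$$\sum_{l=0}^{k+1}\big(|b^l|+|\alpha^l-a|\big)\le C\beta+o(1).$$
Because $\gamma_\epsilon$ does not depend on $j$, the second line of (4.8) shows that each $\ln(\lambda_i/\lambda_j)$ has changed by at most $C\beta+o(1)$. Choose $\beta$ and $\Lambda$ so that these bounds are below $\min\{\beta_1,\ln2\}$. Then $\vec p^{\,k+1}\in\mathcal T(2K,\beta_1,\Lambda)$.

**The limits.** For $\delta=0$ this induction continues indefinitely. The convergent sum and (4.8) give the first three limits in (4.7), as well as $|\alpha^k-a|=o(\epsilon^{1/2})$. Apply Lemmas A.2 and A.3, with the identity operator, to the layers $R_j$. This gives
$$\|\Psi[\vec p^{\,k}]-f\|_{L^2}^2=(1+o(1))\,\|\Theta-\sigma\|_{L^2(\mathbb R)}^2\sum_j\frac{a_j^2}{\lambda_j^k}\int_{\Gamma_j}\frac{dS}{\|\nabla q_j\|},$$
and the last limit follows.

**Instability for $|\mu|>1$.** Fix $\mu_1\in(1,|\mu|)$. Take $\beta_1$ small, and then $\Lambda$ large depending on $\beta$. By (4.8), $|b^+|\ge\mu_1|b|$ at all points of $\mathcal T(2K,\beta_1,\Lambda)$ with $|b|\ge\beta$. So the iteration leaves this tube. Before it does, the $|b^l|$ sum to $O(\beta_1)$. As above, the conditions on $\alpha$ and $\lambda$ then still hold at the first iterate outside the tube. Hence that iterate has $|b^k|>\beta_1$. ∎

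For noisy data define
$$h(\delta)=\begin{cases}\delta^{2/(2s+1)},&s<1/2,\\ \delta/\sqrt{\ln(1/\delta)},&s=1/2,\\ \delta,&s>1/2.\end{cases}$$

**Corollary 4.5 (Discrepancy principle).** Let $|\mu|<1$. Fix a starting point in $\mathcal T(K,\beta,\Lambda)$, with $\beta$ small and $\Lambda$ large, and then fix a sufficiently large $M$. Run (1.2) with data $\mathbf y^\delta$ and stop at the first index $k_*$ with $\|F\Psi[\vec p^{\,k_*}]-\mathbf y^\delta\|\le M\delta$. As $\delta\to0$,
$$k_*=O(\ln(1/\delta)),\qquad|\alpha^{k_*}-a|=O(\delta),\qquad\operatorname{dist}_H\big(\{\nu_j^{k_*}=0\}\cap\Omega,\Gamma_j\big)=O(h(\delta)),$$
where $\operatorname{dist}_H$ is the Hausdorff distance. No method improves the order of either error bound uniformly over the phantoms near $f$.

*Proof.* Constants may now depend on the starting point. Up to a power of $L$, we have $e_0/e_1=\epsilon^{-\iota}$ with $\iota=\min\{1,\max\{0,s-\frac12\}\}$. Moreover $|\mu|\gamma^\iota<1$. This is clear for $\iota=0$, and the value is $3/4$ for $\iota=1$. For $0<\iota<1$, Lemma 3.2 gives $\mu<1/(1+\iota)$, while $\gamma^\iota\le1+\iota c<1+\iota$.

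Take $\mu_1$ close to $|\mu|$ and the tube small. Then (4.8) and (4.9) show that $X=|b|e_0/e_1$ satisfies $X^+\le\mu_2X+C$ with $\mu_2<1$. As long as all previous iterates have $\Delta\le\beta$, we therefore have
$$|\alpha-a|+e_0|b|\lesssim e_1.\tag{4.10}$$
Since $R_j+B_j[b_j]$ has class $1$, it follows that $\|F(\Psi[\vec p\,]-f)\|\le C_1e_1$. Conversely, this norm is at least that of its projection onto the range of $FT$. By Lemmas 4.2 and 4.3 with $\delta=0$, the projection has norm $\gtrsim e_1|\tau|\gtrsim e_1$.

If the stopping rule fails at an iterate, then $\Delta<C_1/(M-1)\le\beta$ there, and the induction continues. Because $e_1$ decreases geometrically, the rule is met after $O(\ln(1/\delta))$ steps, with $e_1\asymp\delta$. Now (4.10) gives $|\alpha-a|\lesssim\delta$ and $\epsilon|b|\lesssim\epsilon e_1/e_0\asymp h(\delta)$. The edge estimate follows from $\nu_j/\lambda_j=q_j+b_j/\lambda_j$.

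For optimality, replace $q_1$ by $q_1+h$ with $h>0$ small. The edge moves by $\asymp h$, and $f$ changes by $a_11_{(-1,0]}(q_1/h)$. The proof of Lemma A.1 applies to this function and bounds the change in the data by $Ce_0$, evaluated at $\epsilon=h$. This is at most $\delta$ when $h$ is a small multiple of $h(\delta)$, so both phantoms are compatible with the same data. The same holds if $a_1$ is changed by a small multiple of $\delta$. ∎

For tomography, the admissible displacement of the initial edges is explicit and independent of the phantom.

**Corollary 4.6 (Tomography of the Shepp–Logan phantom).** Let $\sigma$ be the logistic sigmoid and let $s=1/2$, as for the Radon transforms in Example 2.4. For every phantom and every $K\geq1$ there is $\Lambda$ such that (4.7) holds, with $\gamma=1.721\ldots$, whenever the data are exact and, for all $i,j$,
$$\Lambda\le\lambda_i^0\le K\lambda_j^0,\qquad\frac{\alpha_j^0}{a_j}\ge\frac12,\qquad\frac15\le\sigma(\nu_j^0)\le\frac45\ \text{ on }\Gamma_j .$$

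*Proof.* The last condition says $|b^0|\le\ln4<\sqrt2$. Put $t_j=a_j/\alpha_j\in(0,2]$. By Lemma 4.3, uniformly as $\Lambda\to\infty$,
$$\alpha_j^+=a_j+o(1),\qquad\frac{\lambda_j^+}{\lambda_j}=1+t_j\bar c_j+o(1),\qquad b_j^+=\big(1-t_j(1-\bar c_j)\big)b_j+o(1).$$
By (3.1), $0<\bar c_j\le c<1$. The first step thus gives $|b^1|\le\ln4+o(1)$ and multiplies each $\lambda_j$ by a factor in $[1,3]$, up to $o(1)$. In later steps $t_j=1+o(1)$. For each fixed $k\geq1$, induction and (3.1) yield
$$|b^k|\le c^{k-1}\ln4+o(1),\qquad\frac{\lambda_i^k}{\lambda_j^k}\le K'+o(1),\qquad K'=3K\exp\frac1{D(1-c^2)}.$$
Let $\beta$ be given by Theorem 4.4 for $K'+1$. Choose $k$ with $c^{k-1}\ln4<\beta$, and then $\Lambda$ so large that the theorem applies from $\vec p^{\,k}$. ∎

**Remark 4.7.** Linear convergence with a universal ratio is classical for Newton's method at singular roots [5]. The value $\gamma=3/2$ for $s\ge3/2$ is of this kind: it is the growth factor of Newton's method for $\lambda^{-2}=0$. For $s<3/2$ the whole shape of $\sigma$ enters the rate.

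## 5. Conclusion

The Gauss–Newton method converges to a phantom that no network with smooth activation represents, without damping and without a prescribed sharpening schedule. In contrast to the quadratic convergence for attained data in [6, 13], the convergence is linear, and its rate depends on the smoothing order of $F$. Smoothing of order at least $1/2$ guarantees stability.

The results are local and use one neuron per edge. The required initial sharpness $\Lambda$ is not explicit and, unlike $\gamma$, depends on the phantom and on the details of $F$. In the unstable case we show that the iterates leave the tube, but we do not determine their later behavior.

## Appendix A. Estimates for layers

We use the standard calculus of pseudodifferential operators [10, §18.1]. The proof of Lemma A.2 is a quantitative version of the usual argument for conormal distributions [10, §18.2]. Each constant below is bounded by a fixed multiple of a seminorm of the profile, or of a product of seminorms when there are two profiles.

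Expand a profile, multiplied by the cutoff, in a real Fourier series in $x$. The coefficients are functions of $t$ of the same class, and their seminorms decrease rapidly. It therefore suffices to prove Lemmas A.1 and A.2 for *product layers* $\psi(x)g(\lambda_jq_j(x))$, with $\psi$ smooth and compactly supported.

Away from $\Gamma_j$, layers and their derivatives are smaller than any power of $\epsilon$. After a partition of unity, we may thus assume that $\psi$ is supported in a chart $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ with $z=q_j$.

**Lemma A.1.** A layer $u$ of class $m$ satisfies $\|u\|_{-r}\lesssim e_m(r)$ for every $r>-1/2$. Moreover, if $u$ lies at $\Gamma_j$, then
$$\|q_ju\|_{-s+1/4}\lesssim e_m.\tag{A.1}$$

*Proof.* We have $|\hat g(\omega)|\lesssim\min\{|\omega|^m,|\omega|^{-1}\}$. Hence
$$\|g(\lambda_j\cdot)\|_{H^{-r}(\mathbb R)}^2=\frac{\lambda_j^{-2r-1}}{2\pi}\int(\lambda_j^{-2}+\omega^2)^{-r}|\hat g|^2d\omega\lesssim e_m(r)^2.$$
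Tensoring with a test function of $y$, multiplying by $\psi$ and changing coordinates are bounded operations on these spaces. This proves the first claim.

The function $\lambda_jq_ju$ has profile $tU$, which has class $\max\{m-1,0\}$. The definition of $e_m(r)$ gives $\epsilon\,e_{\max\{m-1,0\}}(s-\frac14)\lesssim e_m$, which proves (A.1). ∎

For the remaining lemmas let $s\le3/2$, and put
$$\langle g,h\rangle_j=\langle g(\lambda_j\cdot),h(\lambda_j\cdot)\rangle_{H^{-s}(\mathbb R)}=\frac{\lambda_j^{-2s-1}}{2\pi}\int(\lambda_j^{-2}+\omega^2)^{-s}\,\hat g\,\overline{\hat h}\,d\omega .$$

**Lemma A.2 (One edge).** Let $u,v$ be layers at $\Gamma_j$ with profiles $U,V$ of classes $m,m'$. Then
$$\langle Fu,Fv\rangle=\int_{\Gamma_j}w_j\,\langle U(x,\cdot),V(x,\cdot)\rangle_j\,dS+O(\varrho_me_me_{m'}).$$

*Proof.* Let $u=\psi\,g(\lambda_jq_j)$ and $v=\tilde\psi\,h(\lambda_jq_j)$. An operator of order $-2s-1$ contributes at most $C\|u\|_{-s-1/4}\|v\|_{-s}$, which is within the error. By pseudolocality we may thus assume that $\tilde\psi$ is supported in the same chart as $\psi$.

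Write $\langle Pu,v\rangle=\langle Qu_0,v_0\rangle$ in this chart, where $u_0=\chi(y)g(\lambda_jz)$ and $v_0=\chi(y)h(\lambda_jz)$. Here $\chi$ is a test function equal to one on the projections of both supports, and $Q$ includes $\psi$, $\tilde\psi$ and the Jacobian.

Let $(\xi,\omega)$ be the variables dual to $(y,z)$. On $\{z=0,\ \xi=0\}$ the principal symbol of $Q$ equals $k(y)|\omega|^{-2s}$, where $k\,dy=\psi\tilde\psi w_j\,dS$. Taylor's formula for the symbol gives
$$Q=k(y)(1-\nabla^2)^{-s}+zQ_0+\sum_{l=1}^{n-1}\partial_{y_l}Q_l+Q_n,$$
with $Q_0$ of order $-2s$ and $Q_1,\dots,Q_n$ of order $-2s-1$. Move $z$ and $\partial_{y_l}$ onto $v_0$. All terms but the first then contribute at most
$$C\|u_0\|_{-s-1/4}\big(\|zv_0\|_{-s+1/4}+\|\nabla_yv_0\|_{-s}+\|v_0\|_{-s}\big)\lesssim\varrho_me_me_{m'}.$$
In the first term use Plancherel's theorem and the bound
$$\big|(1+\|\xi\|^2+\omega^2)^{-s}-(1+\omega^2)^{-s}\big|\le s\|\xi\|^2(1+\omega^2)^{-s-1}.$$
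Up to the same error, that term equals $\langle g,h\rangle_j\int k\,dy$. ∎

**Lemma A.3 (Two edges).** Let $u,v$ be layers of classes $m,m'$ at $\Gamma_i$ and $\Gamma_j$, with $i\ne j$. Then, for some $\eta>0$,
$$|\langle Fu,Fv\rangle|\lesssim\varrho_m^\eta e_me_{m'} .$$

*Proof.* By Definition 2.1, $q_j$ is a nonzero analytic function on the compact connected analytic manifold $\Gamma_i$. By the Weierstrass preparation theorem, $|q_j|^{-2\theta}$ is therefore integrable on $\Gamma_i$ for some $\theta\in(0,1)$. For $0<\rho\le1$ write
$$u=u_1+q_ju_2,\qquad u_1=\frac{\rho^2}{\rho^2+q_j^2}\,u,\qquad u_2=\frac{q_j}{\rho^2+q_j^2}\,u .$$
Both $u_1$ and $u_2$ are layers of class $m$ at $\Gamma_i$, and the seminorms we need are $O(\rho^{-M})$ for a fixed $M$. Since $\rho^2/(\rho^2+q_j^2)\le(\rho/|q_j|)^\theta$, Lemma A.2 gives
$$\|Fu_1\|^2\lesssim e_m^2\big(\rho^{2\theta}+\rho^{-2M}\varrho_m\big).$$
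The commutator $[P,q_j]$ has order $-2s-1$. Hence, by (A.1),
$$|\langle Pq_ju_2,v\rangle|\lesssim\|u_2\|_{-s-1/4}\big(\|q_jv\|_{-s+1/4}+\|v\|_{-s}\big)\lesssim\rho^{-M}\varrho_me_me_{m'}.$$
Taking $\rho=\varrho_m^{1/(4M)}$ completes the proof. ∎

## References

1. A. Aghasi, M. Kilmer, E. L. Miller. Parametric level set methods for inverse problems. arXiv:1007.2467.
2. G. S. Alberti, Á. Arroyo, M. Santacesaria. Inverse problems on low-dimensional manifolds. arXiv:2009.00574.
3. I. Bioli, I. C. Gonnella, C. Marcati, F. Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553.
4. Z. Cai, T. Ding, M. Liu, X. Liu, J. Xia. A structure-guided Gauss–Newton method for shallow ReLU neural network. arXiv:2404.05064.
5. D. W. Decker, H. B. Keller, C. T. Kelley. Convergence rates for Newton's method at singular points. *SIAM J. Numer. Anal.* 20 (1983).
6. L. Frischauf, O. Scherzer, C. Shi. Quadratic neural networks for solving inverse problems. arXiv:2401.09445.
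7. D. Gallon, A. Jentzen, F. Lindner. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641.
8. P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.
9. G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. 2nd ed., Cambridge University Press, 1952.
10. L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.
11. P. Marion, R. Berthier. Leveraging the two timescale regime to demonstrate convergence of neural networks. arXiv:2304.09576.
12. P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21 (2021).
13. O. Scherzer, B. Hofmann, Z. Nashed. Newton's methods for solving linear inverse problems with neural network coders. arXiv:2303.14058.
14. L. A. Shepp, B. F. Logan. The Fourier reconstruction of a head section. *IEEE Trans. Nucl. Sci.* 21 (1974).
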